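# The Trade-off between Maximum and Minimum Error Probabilities of Detectors for Additive Noise Channels with Mean-Variance Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise law of a channel is known, a detector has one error probability. Under nonlinear expectation theory it has a maximum and a minimum one, and Lang, Yan and Ma call a detector optimal if it minimizes both. They studied threshold rules for equiprobable binary inputs in maximally distributed plus G-normal noise. In this paper we allow all Borel detectors, including randomized ones, and assume that the lower variance is positive and smaller than the upper variance. We prove an explicit lower bound on the minimum error probability in terms of the maximum. The midpoint threshold attains the bound, and other deterministic detectors attain it at every larger value of the maximum. Hence the midpoint threshold is Pareto optimal, but no detector is optimal in the two-sided sense: the minimum error probability can be zero, and only when the maximum is one. For noise without mean uncertainty, we also find the whole trade-off for randomized detectors in the limit of many weak diversity branches. In Rayleigh fading with the same noise, we find the high-SNR exponent of the best minimum error probability when the permitted maximum decays sufficiently slowly.

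## I. Introduction

For binary signalling in Gaussian noise, the Neyman–Pearson lemma settles the detection problem: no rule, randomized or not, improves on a threshold. When the noise law is uncertain, robust detection usually considers only the worst case [2].

Nonlinear expectation theory [3] assigns to each event an upper and a lower probability. Lang, Yan and Ma [1] used it to define the additive distributionally uncertain noise (ADUN) channel, whose noise has mean in $[\underline\mu,\overline\mu]$ and variance in $[\underline\sigma^2,\overline\sigma^2]$. A detector for this channel has a maximum error probability $\overline{P_e}$ and a minimum error probability $\underline{P_e}$, and they ask for a rule that minimizes both. They work with single thresholds, select the midpoint, and compute its two error probabilities from a formula of Peng and Zhou [4].

This leaves open what other detectors can achieve. Neyman–Pearson lemmas for nonlinear expectations, such as [5], treat the worst case of both kinds of error. The coding theorems of [6] consider the maximum and minimum criteria separately. We know of no earlier bound that links the two criteria for G-normal noise.

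In this paper we find such a bound. Let $0<\underline\sigma<\overline\sigma$, let $x_A>x_B$ be equiprobable inputs, and let $Q$ be the standard normal tail. Every detector satisfies
$$
\overline\sigma\,Q^{-1}\!\Big(\frac{\overline\sigma+\underline\sigma}{2\overline\sigma}\,\overline{P_e}\Big)+\underline\sigma\,Q^{-1}\!\Big(\frac{\overline\sigma+\underline\sigma}{2\underline\sigma}\,\underline{P_e}\Big)\le x_A-x_B \tag{1}
$$
whenever both arguments of $Q^{-1}$ lie in $(0,1/2]$. Theorem 1 gives the form valid in all cases. Our contributions are the following.

- We prove the bound for all randomized detectors. Deterministic detectors attain it whenever the permitted $\overline{P_e}$ is at least the value $p_0$ of the midpoint threshold. This determines exactly how far the minimum error probability of [1] can be improved, and at what price.
- If $x_A-x_B>\overline\mu-\underline\mu$, we show that uniform dithering lowers $\overline{P_e}$ below $p_0$ and meets the bound to first order there. We do not determine the exact trade-off below $p_0$.
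- Without mean uncertainty, we prove a bound for any number of diversity branches. It is asymptotically attained over the whole feasible range when the branches are many and individually weak. It also gives a sharp exponent for Rayleigh fading at high SNR, under the decay condition of Theorem 6.

Several of the methods have earlier sources. The lower bound uses a two-point maximum principle in the manner of Andrews and Clutterbuck [7]. Its Gaussian counterpart is the gradient bound of Bakry and Ledoux [8], and Song [9] obtained other gradient estimates for nonlinear semigroups. Our decision regions exploit the fact, due to Fabes and Kenig [10], that a nondegenerate diffusion can have a singular law at a fixed time. Section V uses coupling by change of measure [11] and the standard device of completing a martingale to a fixed variance [12].

Section II collects the facts we need, and Section III defines the problem. Section IV treats the ADUN channel, and Section V treats diversity and fading. Section VI gives numerical values, and Section VII concludes.

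## II. Preliminaries

### A. Facts from nonlinear expectation theory

Throughout, $0<\underline\sigma<\overline\sigma$ and $G(y)=\frac12(\overline\sigma^2y^+-\underline\sigma^2y^-)$. The noise is $Z=M+\delta$, where $M$ is maximally distributed on $[\underline\mu,\overline\mu]$ and $\delta\overset d=N(0,[\underline\sigma^2,\overline\sigma^2])$ is independent of $M$ under the sublinear expectation $\mathbb E$. Classical expectation is written $E$.

**(F1)** For bounded Lipschitz $\varphi$, the function $u(t,x)=\mathbb E[\varphi(x+\sqrt t\,\delta)]$ is the unique bounded viscosity solution of $u_t=G(u_{xx})$ with $u(0,\cdot)=\varphi$. It is continuous, and it is $C^{1,2}$ for $t>0$. Moreover $\mathbb E[\varphi(x+Z)]=\max_{m\in[\underline\mu,\overline\mu]}u(1,x+m)$. See [3].

**(F2)** A *control* is a progressively measurable process $\sigma_t\in[\underline\sigma,\overline\sigma]$ on some filtered space carrying a Brownian motion $W$. Let $\delta_1,\dots,\delta_n$ be copies of $\delta$, each independent of its predecessors. For bounded Lipschitz $\varphi$ we have [13], [14]
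$$
\mathbb E[\varphi(\delta_1,\dots,\delta_n)]=\sup_\sigma E\,\varphi\Big(\int_0^1\sigma\,dW,\dots,\int_{n-1}^n\sigma\,dW\Big).
$$

To handle Borel functions, let $\mathcal N$ be the set of all laws $\nu$ with $\int\varphi\,d\nu\le\mathbb E[\varphi(Z)]$ for every bounded Lipschitz $\varphi$. This set is weakly closed and has bounded second moments, so it is weakly compact. By (F2) it contains the law of $m+\int_0^1\sigma\,dW$ for every control and every $m\in[\underline\mu,\overline\mu]$. For bounded Borel $\varphi$ we put $\mathbb E[\varphi(Z)]=\sup_{\nu\in\mathcal N}\int\varphi\,d\nu$. We write $\mathbb V$ for the corresponding upper probability. The family $\mathcal N_n$ of laws of $(\delta_1,\dots,\delta_n)$ is defined in the same way.

**(F3)** Define
$$
F(x)=\begin{cases}\dfrac{2\overline\sigma}{\overline\sigma+\underline\sigma}\,Q(-x/\overline\sigma),&x\le0,\\[2mm] 1-\dfrac{2\underline\sigma}{\overline\sigma+\underline\sigma}\,Q(x/\underline\sigma),&x\ge0.\end{cases}
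$$
Then $\mathbb V(x+Z>c)=F(x+\overline\mu-c)$ and $\mathbb V(x+Z<c)=F(c-x-\underline\mu)$, and the same formulas hold for closed half-lines. See [4, Corollary 1] and [1, Theorem 3].

Put $\gamma(x)=x/\overline\sigma^2$ for $x\le0$ and $\gamma(x)=x/\underline\sigma^2$ for $x\ge0$. The function $F$ is $C^2$, and its derivative $f$ is bounded and positive. Direct calculation gives
$$
f'=-\gamma f,\qquad G(-\gamma(x))=-x/2. \tag{2}
$$
In particular, $f$ is log-concave.

**Lemma 1.** Let $T:[0,1]\to[0,1]$ be continuous and nondecreasing, and fix $x,x'$. Suppose that $\mathbb E[\varphi(x+Z)]\le T(\mathbb E[\varphi(x'+Z)])$ for all Lipschitz $\varphi$ with values in $[0,1]$. Then the same holds for all Borel $\varphi$ with values in $[0,1]$. The analogous statement holds for $\mathcal N_n$.

**Proof.** An upper semicontinuous $\psi$ is a decreasing limit of Lipschitz functions. By weak compactness, their upper expectations decrease to that of $\psi$, so the inequality holds for $\psi$. For Borel $\varphi$ and $\nu\in\mathcal N$, inner regularity shows that $\int\varphi(x+\cdot)\,d\nu$ is the supremum of $\int\psi(x+\cdot)\,d\nu$ over upper semicontinuous $\psi$ with $0\le\psi\le\varphi$. Each of these integrals is at most $T(\mathbb E[\varphi(x'+Z)])$. ∎

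### B. Detection with a known Gaussian law

We use the Neyman–Pearson lemma in the following form. Suppose that $\ln(d\widetilde P/dP)$ has law $N(-\rho^2/2,\rho^2)$ under $P$. Then every random variable $\xi\in[0,1]$ satisfies
$$
E\xi\le Q\big(Q^{-1}(\widetilde E\xi)-\rho\big). \tag{3}
$$

## III. Detectors for channels with uncertain probability models

The ADUN channel is $Y=X+Z$, where $X$ equals $x_A$ or $x_B$ with equal probability. Put
$$
d=x_A-x_B>0,\qquad \Delta=\overline\mu-\underline\mu,\qquad \underline a=\frac{d-\Delta}2,\qquad \overline a=\frac{d+\Delta}2 .
$$
After translating the output, we may assume that $x_A=-x_B=d/2$ and $\overline\mu=-\underline\mu=\Delta/2$.

**Definition 1.** A *detector* is a Borel function $\varphi:\mathbb R\to[0,1]$, which gives the probability of deciding $x_A$. It is *deterministic* if it is an indicator. Its conditional error probabilities are
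$$
\begin{aligned}
\overline e_A&=\mathbb E[1-\varphi(x_A+Z)], & \underline e_A&=1-\mathbb E[\varphi(x_A+Z)],\\
\overline e_B&=\mathbb E[\varphi(x_B+Z)], & \underline e_B&=1-\mathbb E[1-\varphi(x_B+Z)].
\end{aligned}
$$
We set $\overline{P_e}=\frac12(\overline e_A+\overline e_B)$ and $\underline{P_e}=\frac12(\underline e_A+\underline e_B)$.

**Remark 1.** These are the quantities studied in [1]. There $Z$ is independent of $X$ under $\mathbb E$, so the extreme noise law is chosen separately for each input. Thus $\underline{P_e}$ describes the most favourable noise and is not a performance guarantee.

**Definition 2.** The *trade-off function* is $B(p)=\inf\{\underline{P_e}:\overline{P_e}\le p\}$, where the infimum runs over all detectors.

By (F3), the midpoint threshold $\varphi=1_{(0,\infty)}$ has
$$
\overline{P_e}=p_0:=F(-\underline a),\qquad \underline{P_e}=1-F(\overline a).
$$
For $d>\Delta$ these are the formulas of [1, Theorem 4].

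## IV. The trade-off in the ADUN channel

### A. A lower bound for all detectors

Define
$$
\Psi(p)=1-F\big(F^{-1}(p)+d\big),\qquad \Psi(0)=1,\quad\Psi(1)=0 .
$$
This function is continuous and strictly decreasing. It is convex, because $\Psi'(F(x))=-f(x+d)/f(x)$ and $f$ is log-concave.

**Theorem 1.** Every detector satisfies $\underline{P_e}\ge\Psi(\overline{P_e})$.

The bound does not involve the mean interval. Inserting the two branches of $F$ gives (1). The proof rests on the following sharp Lipschitz estimate.

**Lemma 2.** For every Borel $\varphi:\mathbb R\to[0,1]$ and all $x,x'$,
$$
\mathbb E[\varphi(x+Z)]\le F\Big(F^{-1}\big(\mathbb E[\varphi(x'+Z)]\big)+|x-x'|\Big).
$$

**Proof.** By Lemma 1 we may take $\varphi$ Lipschitz. By continuity we may take its values in $[\eta,1-\eta]$ for some $\eta>0$. Let $u$ be as in (F1), and put $U=F^{-1}(u)$. Then $U$ is bounded, and by (2) it satisfies
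$$
U_t=G\big(U_{xx}-\gamma(U)U_x^2\big)\qquad(t>0). \tag{4}
$$
Choose $t_0>0$ so that $U(0,\cdot)$ has Lipschitz constant at most $t_0^{-1/2}$. We claim that
$$
D(t,x,y):=U(t,y)-U(t,x)-\frac{y-x}{\sqrt{t+t_0}}\le0\qquad(0\le t\le1,\ x\le y).
$$

Suppose that $D>2\beta>0$ somewhere. For small $\varepsilon>0$, the function $D-\varepsilon\sqrt{1+x^2}$ attains a maximum larger than $\beta$, since $U$ is bounded. At the maximum we have $t>0$ and $x<y$. Writing $\tau=t+t_0$, we have there
$$
U_x(t,y)=\tau^{-1/2},\quad U_{xx}(t,y)\le0,\quad |U_x(t,x)-\tau^{-1/2}|\le\varepsilon,\quad U_{xx}(t,x)\ge-\varepsilon .
$$
The function $G$ is increasing, Lipschitz and positively homogeneous. Hence (2) and (4) give
$$
U_t(t,y)\le-\frac{U(t,y)}{2\tau},\qquad U_t(t,x)\ge-\frac{U(t,x)}{2\tau}-C\varepsilon,
$$
where $C$ does not depend on $\varepsilon$. Therefore
$$
0\le D_t\le-\frac{D}{2\tau}+C\varepsilon\le-\frac{\beta}{2(1+t_0)}+C\varepsilon,
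$$
which is impossible for small $\varepsilon$. This proves the claim.

Applying the claim to both $\varphi$ and $\varphi(-\,\cdot)$ shows that $U(1,\cdot)$ is $1$-Lipschitz. The function $x\mapsto\max_mU(1,x+m)=F^{-1}(\mathbb E[\varphi(x+Z)])$ is then $1$-Lipschitz too. ∎

**Proof of Theorem 1.** Lemma 2 applied to $\varphi$ gives $\underline e_A\ge\Psi(\overline e_B)$. Applied to $1-\varphi$, it gives $\underline e_B\ge\Psi(\overline e_A)$. Average these inequalities and use the convexity of $\Psi$. ∎

### B. Detectors that attain the bound

The first of these two inequalities is tight for a threshold at $-z$, and the second for a threshold at $z$. To attain both, we fill the interval $(-z,z]$ with a set that the noise can enter or avoid at will.

For an integer $b\ge2$, put
$$
S_k(y)=\sum_{j=k+1}^{2k}\cos(b^jy),\qquad \Lambda_k=\{S_k>0\},\qquad \Lambda=\liminf_{k\to\infty}\Lambda_k .
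$$

**Lemma 3.** There are constants $b$, $C$ and $\theta<1$, depending only on $\underline\sigma$ and $\overline\sigma$, with the following property. Let $x\in\mathbb R$, and let $I$ be an open half-line or $\mathbb R$. Then
$$
\begin{aligned}
\mathbb V(x+Z\in I\cap A)&\ge\mathbb V(x+Z\in I)-C\theta^k &&\text{for }A=\Lambda_k\text{ or }\Lambda_k^c,\\
\mathbb V(x+Z\in I\cap A)&=\mathbb V(x+Z\in I) &&\text{for }A=\Lambda\text{ or }\Lambda^c.
\end{aligned}
$$
In both statements, the lower bounds can be approached using only laws of the form $m+\int_0^1\sigma\,dW$.

**Proof.** *Step 1: biasing one cosine.* Let
$$
g(y)=\max_{s\in\{\underline\sigma,\overline\sigma\}}E\cos(y+sW_1)=\max_{s\in\{\underline\sigma,\overline\sigma\}}e^{-s^2/2}\cos y .
$$
The mean of $g$ over a period is $4\alpha:=(e^{-\underline\sigma^2/2}-e^{-\overline\sigma^2/2})/\pi>0$. Gaussian averages of a continuous periodic function converge uniformly to its mean. So we can fix $T>1$ with $Eg(y+\overline\sigma W_{T-1})\ge3\alpha$ for all $y$.

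A *stage* is the following control of duration $T$. Use $\overline\sigma$ for time $T-1$. Then use, for one unit of time, the value of $s$ that attains $g$ at the current position. From any starting point, the cosine of the final position has mean at least $3\alpha$.

Fix $b$ with $b^2>T+1$ and $\overline\sigma\sqrt T/(b-1)\le\alpha$.

*Step 2: biasing many cosines.* Put $t_j=1-Tb^{-2j}/(b^2-1)$, so that $t_j-t_{j-1}=Tb^{-2j}$. Take any $m\in[\underline\mu,\overline\mu]$, any control $\sigma^0$ and any $k_0\ge1$.

Define a new control $\sigma$ and the process $Y_t=x+m+\int_0^t\sigma\,dW$ as follows. Up to time $t_{k_0}$, let $\sigma=\sigma^0$. On each interval $[t_{j-1},t_j]$ with $j>k_0$, run a stage for the process $b^jY$, with time multiplied by $b^{2j}$. Set
$$
\xi_j=b^j(Y_{t_j}-Y_{t_{j-1}}),\qquad \eta_j=\cos(b^jY_{t_j})-\frac{|\xi_j|}{b-1}.
$$
Given $\mathcal F_{t_{j-1}}$, the variable $\xi_j$ is centred and sub-Gaussian with variance parameter $\overline\sigma^2T$. By the choice of $b$, the conditional mean of $\eta_j$ is at least $2\alpha$. Hence there is a constant $K$ such that, for a sufficiently small fixed $\lambda>0$,
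$$
E[e^{-\lambda\eta_j}\mid\mathcal F_{t_{j-1}}]\le1-2\alpha\lambda+K\lambda^2\le e^{-\alpha\lambda}.
$$

Let $k\ge k_0$ and $k<j\le2k$. We have
$$
|\cos(b^jY_1)-\cos(b^jY_{t_j})|\le b^j\Big(\sum_{i=j+1}^{2k}b^{-i}|\xi_i|+|Y_1-Y_{t_{2k}}|\Big).
$$
Summing over $j$ gives
$$
S_k(Y_1)\ge\sum_{j=k+1}^{2k}\eta_j-2b^{2k}|Y_1-Y_{t_{2k}}| .
$$
Given $\mathcal F_{t_{2k}}$, the variable $2b^{2k}(Y_1-Y_{t_{2k}})$ is sub-Gaussian with parameter at most $4\overline\sigma^2$. Iterated conditioning and Markov's inequality now give
$$
P(Y_1\notin\Lambda_k)\le C_1e^{-\alpha\lambda k}\qquad(k\ge k_0). \tag{5}
$$
By the Borel–Cantelli lemma, $Y_1\in\Lambda$ almost surely.

The same construction with $-\cos$ in place of $\cos$ gives (5) for $\Lambda_k^c$, and gives $Y_1\in\Lambda^c$ almost surely. This proves the lemma for $I=\mathbb R$.

*Step 3: staying in a half-line.* Let $Y_1^0$ be the endpoint under $\sigma^0$. The Itô isometry gives $E|Y_1-Y_1^0|\le\overline\sigma b^{-k_0}$.

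Let $I_\varepsilon$ be $I$ with its endpoint moved inward by $\varepsilon$. Choose $\psi$ with $1_{I_\varepsilon}\le\psi\le1_I$ and Lipschitz constant $1/\varepsilon$. Then
$$
P(Y_1\in I)\ge E\psi(Y_1^0)-\overline\sigma b^{-k_0}/\varepsilon .
$$
By (F1)–(F3), the supremum of $E\psi(Y_1^0)$ over $m$ and $\sigma^0$ is at least $\mathbb V(x+Z\in I)-\varepsilon\max f$.

Take $\varepsilon=b^{-k_0/2}$. The first assertion follows from (5) with $k_0=k$. The second follows by letting $k_0\to\infty$. ∎

**Theorem 2.** For $0\le z<\infty$, let $\varphi_z$ be the indicator of $(z,\infty)\cup\big((-z,z]\cap\Lambda\big)$, and let $\varphi_\infty=1_\Lambda$. For every $z\in[0,\infty]$, the detector $\varphi_z$ has
$$
\overline{P_e}=F(z-\underline a),\qquad \underline{P_e}=1-F(z+\overline a). \tag{6}
$$
Consequently $B(p)=\Psi(p)$ for all $p\in[p_0,1]$.

Moreover, let $z$ be finite and $0<\varepsilon<1$. There is a deterministic detector with $O((1+z)\varepsilon^{-\kappa})$ thresholds that has $\overline{P_e}\le F(z-\underline a)$ and $\underline{P_e}\le1-F(z+\overline a)+\varepsilon$. The exponent $\kappa$ and the implied constant depend only on $\underline\sigma$ and $\overline\sigma$.

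**Proof.** An error under $x_B$ requires $Y>-z$, and an error under $x_A$ requires $Y\le z$. By (F3), both $\overline e_A$ and $\overline e_B$ are at most $F(z-\underline a)$.

The detector decides $x_A$ on $(-z,\infty)\cap\Lambda$, and it decides $x_B$ on $(-\infty,z)\cap\Lambda^c$. By Lemma 3 and (F3), both $\underline e_A$ and $\underline e_B$ are at most $1-F(z+\overline a)$.

Since $\underline a+\overline a=d$, we have $1-F(z+\overline a)=\Psi(F(z-\underline a))$. Theorem 1 and the strict monotonicity of $\Psi$ therefore force equality in (6). As $z$ runs over $[0,\infty]$, the value $F(z-\underline a)$ runs over $[p_0,1]$.

For the last assertion, replace $\Lambda$ by $\Lambda_k$, where $k$ is the least positive integer with $C\theta^k\le\varepsilon$. The trigonometric polynomial $S_k$ has at most $2b^{2k}$ zeros in each interval of length $2\pi$. ∎

**Corollary 1.**

1. The midpoint threshold is Pareto optimal. Any detector that strictly improves one of its two error probabilities strictly worsens the other.
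2. No detector minimizes both $\overline{P_e}$ and $\underline{P_e}$. This remains true within the class of deterministic detectors with finitely many thresholds.

**Proof.** The midpoint threshold is $\varphi_0$, which lies on the strictly decreasing curve $\Psi$. This gives the first assertion.

By Theorem 2, the infimum of $\underline{P_e}$ is $0$ in both classes. By Theorem 1, $\underline{P_e}=0$ forces $\overline{P_e}=1$. A constant decision has $\overline{P_e}=1/2$. ∎

**Remark 2.** Any positive amount of variance uncertainty suffices for Theorem 2. With no uncertainty at all the conclusion fails, because then $\overline{P_e}=\underline{P_e}$.

### C. Detectors with a smaller maximum error probability

Assume now that $d>\Delta$. The Gaussian laws $N(\pm\Delta/2,\overline\sigma^2)$ belong to $\mathcal N$, so every detector has $\overline{P_e}\ge Q(\underline a/\overline\sigma)$. The feasible values of $p$ not covered by Theorem 2 therefore lie between $p_0(\overline\sigma+\underline\sigma)/(2\overline\sigma)$ and $p_0$. The endpoints of this range differ by a factor less than two. The next theorem shows that the bound is tight to first order at its right endpoint.

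**Theorem 3.** Let $d>\Delta$ and $\ell>0$. Put $w=(\overline\sigma+\underline\sigma)\ell/2$ and $c=(\overline\sigma-\underline\sigma)\ell/2$, and suppose that $c\le\overline a$. Add to $Y$ an independent variable uniform on $[-w,w]$, and decide by the sign of the sum. This detector has
$$
\overline{P_e}=\frac{\overline\sigma}{(\overline\sigma+\underline\sigma)\ell}\int_{-\ell}^{\ell}Q\Big(\frac{\underline a+c}{\overline\sigma}+s\Big)ds,\qquad
\underline{P_e}=\frac{\underline\sigma}{(\overline\sigma+\underline\sigma)\ell}\int_{-\ell}^{\ell}Q\Big(\frac{\overline a-c}{\underline\sigma}+s\Big)ds .
$$
Consequently $B(p_0-\varepsilon)=\Psi(p_0-\varepsilon)+O(\varepsilon^2)$ as $\varepsilon\downarrow0$.

**Proof.** The detector $\varphi$ is the linear ramp from $0$ at $-w$ to $1$ at $w$. Let
$$
v(t,y)=\frac1{2\ell}\int_{-\ell}^{\ell}Q\Big(\frac{s-y}{\sqrt t}\Big)ds .
$$
Then $v_t=\frac12v_{yy}$ and $v(t,0)=\frac12$. The derivative $v_y$ is an even unimodal density. Hence $v$ is convex for $y\le0$ and concave for $y\ge0$, and $v_{yy}(t,0)=0$. Define
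$$
u(t,x)=\begin{cases}\dfrac{2\overline\sigma}{\overline\sigma+\underline\sigma}\,v\Big(t,\dfrac{x-c}{\overline\sigma}\Big),&x\le c,\\[3mm]
1-\dfrac{2\underline\sigma}{\overline\sigma+\underline\sigma}\Big(1-v\Big(t,\dfrac{x-c}{\underline\sigma}\Big)\Big),&x\ge c.\end{cases}
$$
The two pieces agree to second order at $x=c$, and $u_t=G(u_{xx})$. Since $c-\overline\sigma\ell=-w$ and $c+\underline\sigma\ell=w$, the initial value of $u$ is $\varphi$. So $u$ is the solution in (F1).

As $u$ increases in $x$, we get $\overline e_B=u(1,-\underline a)$ and $\underline e_A=1-u(1,\overline a)$. The other two conditional errors have the same values by symmetry. This proves the formulas.

As $\ell\downarrow0$, the pair $(\overline{P_e},\underline{P_e})$ equals $(F(-\underline a-c),\,1-F(\overline a-c))+O(\ell^2)$. The main term lies on the curve $\Psi$, and its first coordinate decreases at a positive rate in $\ell$. Together with Theorem 1, this gives the last assertion. ∎

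## V. From one branch to fading channels

In this section there is no mean uncertainty. The receiver knows a gain vector $h\in\mathbb R^n$ and observes
$$
Y_i=h_iX+\delta_i,\qquad 1\le i\le n, \tag{7}
$$
where $X=\pm d/2$ and the $\delta_i$ are as in (F2). Detectors are Borel functions on $\mathbb R^n$, and their errors are defined through $\mathcal N_n$. A complex channel with $L$ receive antennas corresponds to $n=2L$. For $L=1$ this is the noise model of [1, Theorem 7].

### A. Diversity with known gains

**Theorem 4.** For every $n$, every $h$ and every detector,
$$
\overline{P_e}\ge Q\Big(\frac{d\|h\|}{2\overline\sigma}\Big),\qquad
\underline{P_e}\ge Q\Big(\frac{d\|h\|}{\underline\sigma}-Q^{-1}(\overline{P_e})\Big).
$$

**Proof.** The first bound follows by taking independent $N(0,\overline\sigma^2)$ noise.

For the second, fix $x,v\in\mathbb R^n$, a Lipschitz $\varphi$ with values in $[0,1]$, and a control $\sigma$. Put $\rho=\|v\|/\underline\sigma$. Define $\vartheta_t=v_i/\sigma_t$ on $(i-1,i]$ for $i\le n$. On $(n,n+1]$, let $\vartheta_t=(\rho^2-\int_0^n\vartheta_s^2\,ds)^{1/2}$.

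Then $\int_0^{n+1}\vartheta^2dt=\rho^2$, so $\int_0^{n+1}\vartheta\,dW$ has law $N(0,\rho^2)$. Define $\widetilde P$ by
$$
\frac{d\widetilde P}{dP}=\exp\Big(-\int_0^{n+1}\vartheta\,dW-\frac{\rho^2}2\Big).
$$
By Girsanov's theorem, $\widetilde W=W+\int\vartheta\,dt$ is a Brownian motion under $\widetilde P$. We also have $v_i+\int_{i-1}^i\sigma\,dW=\int_{i-1}^i\sigma\,d\widetilde W$.

Let $\xi$ be the value of $\varphi$ at $x+v+(\int_{i-1}^i\sigma\,dW)_{i\le n}$, and write $\boldsymbol\delta=(\delta_1,\dots,\delta_n)$. By (F2), $\widetilde E\xi\le\mathbb E[\varphi(x+\boldsymbol\delta)]$. Apply (3) and take the supremum over controls to obtain
$$
\mathbb E[\varphi(x+v+\boldsymbol\delta)]\le Q\big(Q^{-1}(\mathbb E[\varphi(x+\boldsymbol\delta)])-\rho\big).
$$
Lemma 1 extends this to Borel $\varphi$. Take $v=\pm dh$ and finish as in Theorem 1, using the convexity of $p\mapsto Q(\rho-Q^{-1}(p))$. ∎

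When no branch carries an appreciable share of the energy, these two bounds describe the whole trade-off.

**Theorem 5.** Consider a sequence of unit gain vectors with $\varepsilon_n:=\max_i|h_i|\to0$. Fix $d>0$ and $p\in[Q(d/2\overline\sigma),1)$. There are randomized detectors with
$$
\overline{P_e}\to p,\qquad \underline{P_e}\to Q\Big(\frac d{\underline\sigma}-Q^{-1}(p)\Big).
$$

**Proof.** *Step 1: the detector.* Fix $\eta>0$, and put $\rho=Q^{-1}(p)\le d/(2\overline\sigma)$. Let
$$
D_i=\sum_{j\le i}h_j^2(Y_j^2-\underline\sigma^2),\qquad D_0=0 .
$$
Set $w_i=1/\underline\sigma$ if $\max_{j<i}D_j\le\eta\underline\sigma^2$, and $w_i=1/\overline\sigma$ otherwise. With an independent standard normal $\Gamma$, define
$$
\Theta=\sum_iw_ih_i^2,\qquad V=\sum_iw_i^2h_i^2Y_i^2,\qquad R=\sum_iw_ih_iY_i+\sqrt{(1+2\eta-V)^+}\;\Gamma .
$$
Put $\zeta=d\Theta/2-\rho$. This is nonnegative, because $\Theta\ge1/\overline\sigma$.

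Decide $x_A$ if $R>\zeta$, and decide $x_B$ if $R<-\zeta$. In the remaining case, let $m=\lfloor1/\varepsilon_n\rfloor\le n$, and decide $x_A$ exactly when
$$
\frac1m\sum_{i\le m}Y_i^2<\frac{\underline\sigma^2+\overline\sigma^2}2 . \tag{8}
$$

*Step 2: a limit law.* We claim that $R_0:=R-X\Theta$ converges in law to $N(0,1+2\eta)$, for either input and along any sequence of laws in $\mathcal N_n$.

Test the definition of $\mathcal N_n$ against $g(\delta_1,\dots,\delta_{i-1})\,(\psi(\delta_i)-\mathbb E[\psi(\delta)])$, with $g\ge0$ and $\psi$ bounded Lipschitz. This shows that the conditional law of $\delta_i$ given the past lies in $\mathcal N$ almost surely. It therefore has mean zero, second moment at most $\overline\sigma^2$, and fourth moment at most $3\overline\sigma^4$. Since $\sum_ih_i^4\le\varepsilon_n^2$, we obtain
$$
E\max_ih_i^4\delta_i^4\to0,\qquad E\sum_ih_i^2|Y_i^2-\delta_i^2|\to0 . \tag{9}
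$$

Let $\tau$ be the last index with $w_\tau=1/\underline\sigma$. By the definition of the weights and by (9), the indices $i\le\tau$ contribute at most $\sum_{i\le\tau}h_i^2+\eta+o_P(1)$ to $V$.

The event $\{i>\tau\}$ is determined by the past. The martingale $\sum_{i>\tau}h_i^2(\delta_i^2-E[\delta_i^2\mid\text{past}])$ has variance at most $3\overline\sigma^4\varepsilon_n^2$. So the indices $i>\tau$ contribute at most $\sum_{i>\tau}h_i^2+o_P(1)$. Hence $V\le1+\eta+o_P(1)$.

Write $\Gamma=n^{-1/2}\sum_{j\le n}\Gamma_j$ with independent standard normals $\Gamma_j$. Then $R_0$ is a sum of $2n$ martingale differences. Their maximum modulus tends to zero in $L^2$, and their sum of squares tends to $1+2\eta$ in probability. By McLeish's central limit theorem [15], these two conditions imply the claim.

*Step 3: the maximum error.* An error under $x_B$ requires $R\ge-\zeta$, which means $R_0\ge\rho$. An error under $x_A$ requires $R_0\le-\rho$. Step 2 holds along arbitrary sequences of laws, so
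$$
\limsup\overline{P_e}\le Q\big(\rho/\sqrt{1+2\eta}\big).
$$

*Step 4: the minimum error.* Under $x_A$, take independent $N(0,\underline\sigma^2)$ noise. Under $x_B$, do the same, but give the first $m$ terms variance $\overline\sigma^2$.

Since $m\to\infty$, the test (8) is correct with probability tending to one. Since $m\varepsilon_n^2\to0$, Kolmogorov's inequality and (9) give $\max_iD_i\to0$ in probability. Thus $\Theta=1/\underline\sigma$ with probability tending to one.

On these events, an error under $x_A$ requires $R<-\zeta$, which means $R_0<\rho-d/\underline\sigma$. The case of $x_B$ is symmetric. Hence
$$
\limsup\underline{P_e}\le Q\big((d/\underline\sigma-\rho)/\sqrt{1+2\eta}\big).
$$

Finally, let $\eta\downarrow0$ sufficiently slowly with $n$. Theorem 4 turns the two upper limits into limits. ∎

### B. Rayleigh fading

Let $H\sim\mathcal{CN}(0,I_L)$ be known at the receiver, and let $h$ consist of its real and imaginary parts. A detector is now a Borel function of the gain and the output. As in [1], both error probabilities are averaged over $H$. The conditional errors are universally measurable in $H$, so these averages are well defined. Let $B(p)$ denote the resulting trade-off function, and define $q(p)$ by $P(\|H\|^2\le q(p))=p$.

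**Theorem 6.** Fix $L$. Let $p=p(d)\in(0,1/2]$ satisfy $d^2p^{1/L}/\ln(1/p)\to\infty$ as $d\to\infty$. Then
$$
-\ln B(p)\sim\frac{d^2q(p)}{2\underline\sigma^2}.
$$

**Proof.** Fix $0<\varepsilon<1$, and put $q_\pm=q((1\pm\varepsilon)p)$. The function $q(p)/p^{1/L}$ is continuous and has a positive limit at $0$. Therefore $\ln(1/p)=o(d^2q_\pm)$. Also, $q_\pm/q(p)\to1$ as $\varepsilon\downarrow0$, uniformly in $p\le1/2$.

Consider a detector with $\overline{P_e}\le p$, and let $t=1/(1+\varepsilon/2)$. By Markov's inequality, its conditional maximum error exceeds $t$ with probability at most $(1+\varepsilon/2)p$. So with probability at least $\varepsilon p/2$, this error is at most $t$ and $\|H\|^2\le q_+$. Theorem 4 gives
$$
\underline{P_e}\ge\frac{\varepsilon p}2\,Q\Big(\frac{d\sqrt{q_+}}{\underline\sigma}-Q^{-1}(t)\Big)=\exp\Big(-(1+o(1))\frac{d^2q_+}{2\underline\sigma^2}\Big).
$$

For the other direction, project the output on $e=h/\|h\|$. The projected noise is G-normal, so all its laws lie in $\mathcal N$. They include every law of the form $\int_0^1\sigma\,dW$. To see this, split $[0,1]$ into consecutive intervals of lengths $e_i^2$, which are almost surely positive, and rescale each one. Hence Theorem 2 applies to the projection, with spacing $d\|H\|$.

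When $\|H\|^2\le q_-$, use $\varphi_\infty$. Otherwise use $\varphi_z$ with
$$
z=F^{-1}(\varepsilon p)+d\|H\|/2 .
$$
This is nonnegative for large $d$, because $|F^{-1}(\varepsilon p)|=O(\sqrt{\ln(1/p)})=o(d\sqrt{q_-})$. We obtain $\overline{P_e}\le(1-\varepsilon)p+\varepsilon p=p$ and
$$
\underline{P_e}\le1-F\big(F^{-1}(\varepsilon p)+d\sqrt{q_-}\big)=\exp\Big(-(1+o(1))\frac{d^2q_-}{2\underline\sigma^2}\Big).
$$
Let $\varepsilon\downarrow0$. ∎

**Remark 3.** For $L=1$, both error probabilities of the detector in [1] have order $d^{-2}$. Suppose instead that we permit $\overline{P_e}\le d^{-2\beta}$, for some $0<\beta<1$. The best minimum error probability is then $\exp(-(1+o(1))\,d^{2-2\beta}/(2\underline\sigma^2))$. Thus an arbitrarily small loss in worst-case diversity order makes the best-case diversity order infinite.

## VI. Numerical results

The table evaluates the formulas above for $\overline\sigma=1$, $\underline\sigma=1/2$, $d=4$ and $\Delta=0$.

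| Detector | $\overline{P_e}$ | $\underline{P_e}$ |
|---|---|---|
| Dithered threshold, $\ell=0.4$ | $0.027$ | $7.0\times10^{-5}$ |
| Midpoint threshold of [1] | $0.030$ | $2.1\times10^{-5}$ |
| $\varphi_z$ with $z=1/2$ | $0.089$ | $1.9\times10^{-7}$ |
| $\varphi_z$ with $z=1$ | $0.21$ | $6.6\times10^{-10}$ |
| $\varphi_\infty$ | $1$ | $0$ |
| Many-branch limit, $\lVert h\rVert=1$, $p=Q(2)$ | $0.023$ | $9.9\times10^{-10}$ |

Rows two to five lie on the curve $\Psi$. The last row improves on the midpoint threshold in both criteria. By Corollary 1, no detector that uses only the projection $\sum_ih_iY_i$ can do this. With many branches, projecting on the gain vector therefore loses information.

## VII. Conclusion

For the binary ADUN channel with $0<\underline\sigma<\overline\sigma$, the maximum and minimum error probabilities cannot be minimized together. They obey the bound $\underline{P_e}\ge\Psi(\overline{P_e})$, which is exact from the midpoint threshold up to $\overline{P_e}=1$. Without mean uncertainty, we also found the complete limiting trade-off for many weak branches, and a sharp high-SNR exponent in Rayleigh fading for slowly decaying maximum error. The exact trade-off below $p_0$ is not determined here, and neither is the exact trade-off for a fixed number of branches greater than one.

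## References

[1] W.-X. Lang, G. Yan and Z.-M. Ma, "Theoretical analyses of detectors for additive noise channels with mean-variance uncertainty under nonlinear expectation theory," arXiv:2603.18937, 2026.

[2] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

[3] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer, 2019.

[4] S. Peng and Q. Zhou, "A hypothesis-testing perspective on the G-normal distribution theory," *Statist. Probab. Lett.*, vol. 156, 2020; arXiv:1909.03530.

[5] C. Sun and S. Ji, "The Neyman–Pearson lemma for convex expectations," arXiv:1912.12052, 2019.

[6] W.-X. Lang, S. Yang, J. Zhang and Z. Ma, "Nonlinear information theory: Characterizing distributional uncertainty in communication models with sublinear expectation," arXiv:2603.16700, 2026.

[7] B. Andrews and J. Clutterbuck, "Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable," *J. Differential Equations*, vol. 246, 2009.

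[8] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, vol. 123, 1996.

[9] Y. Song, "Gradient estimates for nonlinear diffusion semigroups by coupling methods," *Sci. China Math.*, vol. 64, 2021.

[10] E. B. Fabes and C. E. Kenig, "Examples of singular parabolic measures and singular transition probability densities," *Duke Math. J.*, vol. 48, 1981.

[11] F.-Y. Wang, *Harnack Inequalities for Stochastic Partial Differential Equations*. Springer, 2013.

[12] E. Bolthausen, "Exact convergence rates in some martingale central limit theorems," *Ann. Probab.*, vol. 10, 1982.

[13] L. Denis, M. Hu and S. Peng, "Function spaces and capacity related to a sublinear expectation: Application to G-Brownian motion paths," *Potential Anal.*, vol. 34, 2011.

[14] Y. Dolinsky, M. Nutz and H. M. Soner, "Weak approximation of G-expectations," *Stochastic Process. Appl.*, vol. 122, 2012.

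[15] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, vol. 2, 1974.
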